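# True and spurious contagion in matrix-variate integer-valued autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficient matrices of a matrix-variate integer-valued autoregression are usually read as contagion between rows and columns. This reading relies on independent innovations, since a persistent hidden environment also produces autocorrelation. We let the innovations be Poisson with unobserved random intensities, which may be nonstationary, dependent across cells and over time, and affected by past counts. Under binomial thinning the autoregressive coefficients remain identified, provided that the attainable lagged states span the state space. A minimum distance method gives confidence sets that are valid in finite samples for every such environment. We then determine the local minimax rate of each coefficient, assuming fixed dimensions, stable and nondegenerate coefficients, and bounded average means of the intensities and their reciprocals. The rate is $T^{-\min(\gamma,1/2)+o(1)}$, where $\gamma$ is determined by the complex zeros of the offspring generating function. In the vector model $\gamma$ is the thinning probability itself, and two-sided thinning can make it much larger. If the intensities are also bounded, all positive coefficients are estimable at rate $T^{-1/2}$.

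## 1 Introduction

Counts are often classified in two ways at once, for example by type of offence and by city. For real-valued data of this shape, Chen et al. (2021) introduced the matrix autoregressive (MAR) model. For counts, the usual tool is binomial thinning (Steutel and van Harn, 1979), which underlies the integer-valued autoregressive (INAR) models of Al-Osh and Alzaid (1987), Du and Li (1991) and Latour (1997). Xu et al. (2025) combined the two ideas through left and right thinning operators and obtained the MAT-INAR($p$) model. Reduced-rank, signed and negative binomial versions have also been studied (Cui et al., 2025; Cui and Hu, 2026; Liu et al., 2026).

A main attraction of the model is its interpretation. Xu et al. (2025) use the left matrices to discuss whether one type of offence leads to another, and the right matrices to discuss whether crime spreads between cities. They also point to poverty and unemployment as causes of crime. Such conditions are persistent and shared between cells, whereas the innovations of the model are independent and identically distributed (i.i.d.). Least squares will therefore report contagion when only the environment is persistent. This is the old problem of true and spurious contagion (Feller, 1943; Bates and Neyman, 1952).

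Existing remedies restrict the environment. Drost et al. (2009) leave the INAR innovation law unspecified but keep it i.i.d., and Weiß (2015) introduces a parametric form of serial dependence. In panels, functional differencing removes a hidden effect that is constant over time (Bonhomme, 2012), and Bonhomme et al. (2026) extend it to allow feedback. For Hawkes processes, the bias caused by a varying background is well documented (Filimonov and Sornette, 2015). Recent work treats nonstationary backgrounds (Mossel and Sridhar, 2026), latent factors (Jung and Lee, 2026) and tests of the Cox hypothesis (arXiv:2612.26908). We know of no identification theorem or minimax rate for thinning coefficients when the hidden intensities may change freely at every step.

Two questions arise. The first is whether contagion can be separated from such an environment at all. For the Gaussian MAR model it cannot. We show that it can for binomial thinning with conditionally Poisson innovations, under a spanning condition (Theorem 1). The reason is that the generating function of the thinning part has negative real zeros, while that of the innovations has none.

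The second question is how accurately this can be done. We answer it for fixed dimensions, stable and nondegenerate coefficients, and a first-moment condition on the intensities and their reciprocals. Each coefficient has an explicit exponent $\gamma$. One estimator attains the rate $T^{-\kappa}$ for every $\kappa<\min(\gamma,1/2)$ (Theorem 3), and no estimator attains it locally uniformly for any larger $\kappa$ (Theorem 5). In the ordinary INAR model, a thinning probability $\phi$ thus has the rate $T^{-\min(\phi,1/2)+o(1)}$. In the matrix model, weak links borrow strength from strong ones.

Our methods owe much to work on unseen species and population recovery (Good and Toulmin, 1956; Polyanskiy et al., 2017; Polyanskiy and Wu, 2021). The three-lines argument and the use of Laguerre functions for lower bounds come from Polyanskiy and coauthors, and the elbow at $1/2$ has a counterpart in the species problem. That work estimates linear functionals of a mixing law from independent data. Here the target is one factor of a product of two unknown functions of several complex variables, and the data form a single dependent series.

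Section 2 defines the model and treats identification. Section 3 gives the estimator and its rates, and Section 4 the lower bound. Section 5 treats order determination and Section 6 concludes. The proofs are in the Supplement at the end of the paper.

## 2 The MAT-INAR process in a hidden environment

### 2.1 Matricial thinning operators

Let $A=(a_{ik})$ and $B=(b_{jl})$ be $m\times m$ and $n\times n$ matrices with entries in $[0,1]$. Write $a\circ y$ for a sum of $y$ independent Bernoulli($a$) counting variables. For $m\times n$ count matrices $Y$ and $W$, the operators of Xu et al. (2025) are
$$
(A\circ_LY)_{il}=\sum_{k}a_{ik}\circ y_{kl},\qquad (W\circ_RB^\top)_{ij}=\sum_{l}b_{jl}\circ w_{il}.
$$
We apply the left operator first; the other order is covered by transposition. Put
$$
f_{a,b}(w)=1-a+a\prod_{j=1}^n(1+b_jw_j),\qquad w\in\mathbb C^n .
$$
One individual in cell $(k,l)$ has offspring in the different rows independently. Its offspring in row $i$ have generating function $f_{a_{ik},b_{\cdot l}}(w)$ at the argument $\mathbf 1+w$, where $b_{\cdot l}$ is the $l$th column of $B$.

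### 2.2 Definition of the process

Let $d=mn$, and let $|\cdot|$ denote the sum of the absolute entries of an array. We consider
$$
Y_t=\sum_{h=1}^p(A_h\circ_LY_{t-h})\circ_RB_h^\top+\mathcal E_t,\qquad t=1,\dots,T. \tag{1}
$$
The *state* is $X_t=(Y_{t-1},\dots,Y_{t-p})$, and $\mathcal F_{t-1}=\sigma(X_1,Y_1,\dots,Y_{t-1})$. Throughout, we assume that there are unobserved random matrices $\Lambda_t=(\lambda_{ij,t})$, with entries in $[0,\infty)$, such that given $\mathcal F_{t-1}$ and $\Lambda_t$:

1. the counting variables used at time $t$ are independent Bernoulli variables with the stated probabilities;
2. the entries of $\mathcal E_t$ are Poisson($\lambda_{ij,t}$), independent of each other and of these counting variables.

We call $\{\Lambda_t\}$ the *environment*. Its law is unknown. Trends, breaks, common factors, long memory and feedback from past counts are all allowed, as are negative binomial and other mixed Poisson innovations.

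We treat two cases together. In the *matrix case*, $n\ge2$ and $\theta=(A_h,B_h)_{h\le p}$. In the *vector case*, $n=1$, $B_h=1$ is known and $\theta=(A_h)_{h\le p}$; this is the usual multivariate binomial INAR($p$) model. The coordinates of $\theta$ range over $[0,1]$. We write $\mathcal A$ for the companion matrix with first block row $(B_1\otimes A_1,\dots,B_p\otimes A_p)$, and $\rho(\mathcal A)$ for its spectral radius.

### 2.3 Probabilistic properties and identification

For a finite measure $\mu$ on a nonnegative orthant, let $L_\mu(u)=\int e^{\langle u,\lambda\rangle}\mu(d\lambda)$. This function is holomorphic when every coordinate lies in $\mathbb H=\{\operatorname{Re}w<0\}$. Index the coordinates of a state $x$ by $v=(h,k,l)$, and put
$$
F_v(u)=\prod_{i=1}^m f_{a^{(h)}_{ik},\,b^{(h)}_{\cdot l}}(u_{i\cdot}),\qquad P_\theta(u;x)=\prod_vF_v(u)^{x_v},\qquad u\in\mathbb C^{m\times n}.
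$$
Let $\pi_t$ be the conditional law of $\Lambda_t$ given $\mathcal F_{t-1}$. When all $|1+u_{ij}|\le1$,
$$
E\Big[\prod_{i,j}(1+u_{ij})^{y_{ij,t}}\,\Big|\,\mathcal F_{t-1}\Big]=P_\theta(u;X_t)\,L_{\pi_t}(u). \tag{2}
$$

**Theorem 1.** *Let two processes of the form (1), with parameters $\theta$ and $\theta'$ and arbitrary environments, have the same law. Suppose that the states $x$ with $P(X_t=x)>0$ for some $t\le T$ span $\mathbb R^{pd}$. Then $B_h\otimes A_h=B_h'\otimes A_h'$ for every $h$. If moreover $A_h\neq0$ and some column of $B_h$ has two positive entries, then $A_h=A_h'$ and $B_h=B_h'$.*

No stationarity or moment condition is needed. The spanning condition holds when $T\ge2p+1$, the intensities are positive and all entries of the $A_h$ are below one. In that case every state with a single count has positive probability.

**Remark 1.** The Bernoulli counting variables are essential. If they are replaced by Poisson or geometric variables, $Y_t$ is itself mixed Poisson given the past. The same law then arises from $A_h=0$ and another environment. Similarly, in a Gaussian MAR model the autoregressive term can be absorbed into an unrestricted hidden mean.

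**Remark 2.** Xu et al. (2025) rewrite (1) as a vector model with thinning matrices $B_h\otimes A_h$, and normalize $\|A_h\|_F=1$. Both steps preserve the conditional mean, but in general neither preserves the law. Under successive thinning, the offspring counts of one individual in cells $(i,j)$ and $(i,j')$ have covariance $a_{ik}(1-a_{ik})b_{jl}b_{j'l}$. In the vector model this covariance is zero. This is why Theorem 1 needs no normalization.

## 3 Minimum distance estimation

### 3.1 The method

Let $q_{\theta,x}$ be the probability mass function with generating function $P_\theta(\cdot\,;x)$. Let $g_\pi$ be the mass function of independent Poisson entries whose matrix of means has law $\pi$. Let $N_{x,z}$ count the times $t\le T$ with $X_t=x$ and $Y_t=z$, and put $N_x=\sum_zN_{x,z}$. In the spirit of Wolfowitz (1957), define
$$
Q_T(\theta)=\frac1T\sum_x\ \inf_\pi\ \sum_z\omega(x,z)\big\{N_{x,z}-N_x\,(q_{\theta,x}*g_\pi)(z)\big\}^2 . \tag{3}
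$$
The infimum is over all probability laws on $[0,\infty)^{m\times n}$, and $\omega\equiv1$ except in Theorem 4. Let $\hat\theta$ be any point with $Q_T(\hat\theta)\le\inf Q_T+1$, and let
$$
S_T(r)=\{\theta:Q_T(\theta)\le r\}.
$$

**Theorem 2.** *For every $T$, $\theta$, environment and $r>0$, we have $P(\theta\in S_T(r))\ge1-1/r$.*

In particular, we may reject the hypothesis that a given link is absent when no point of $S_T(1/\alpha)$ satisfies it. This test has level at most $\alpha$ whatever the environment.

### 3.2 The exponent of a coefficient

For $\kappa>0$, let $\Omega_\kappa=\{w:\operatorname{Re}(-1/w)>\kappa\}$. This is the open disc with diameter $(-1/\kappa,0)$. For $a<1$ define
$$
\gamma(a,b)=\sup\{\kappa>0:\ f_{a,b}\text{ has a zero in }\Omega_\kappa^n\},\qquad\sup\emptyset=0 .
$$
The exponent $\gamma_\nu$ of a coordinate $\theta_\nu$ of $\theta$ is the largest value among the factors in which it appears:
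$$
\gamma_\nu=\max_l\gamma\big(a^{(h)}_{ik},b^{(h)}_{\cdot l}\big)\ \text{ if }\theta_\nu=a^{(h)}_{ik},\qquad
\gamma_\nu=\max_{i,k}\gamma\big(a^{(h)}_{ik},b^{(h)}_{\cdot l}\big)\ \text{ if }\theta_\nu=b^{(h)}_{jl}. \tag{4}
$$

**Proposition 1.** *Let $0<a<1$, and let $b$ have $J\ge1$ positive entries.*

*(i) We have $\gamma(a,b)\ge a\max_jb_j$, with equality if $J\le2$.*

*(ii) If the positive entries all equal $\beta$, then $\gamma(a,b)=\beta\max\{\operatorname{Re}(1-s)^{-1}:s^J=-(1-a)/a\}$.*

In the vector case the exponent of a coefficient is therefore its own value. Scenario A of Xu et al. (2025) illustrates the matrix case. There $A$ has entries $0.316$ and $0.632$, and $B$ has entries $0.5$ and $0.3$. The smaller entries of $A$ have exponent $0.158$, and all other coefficients have exponent $0.316$. In the unrestricted vector model with the same conditional mean, the exponents are $0.095$, $0.158$, $0.190$ and $0.316$.

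The gain can grow with the dimension. Take $b_j=\beta/n$ for all $j$, take $a>1/2$, and put $\ell=\log\{a/(1-a)\}$. The root $s=e^{(-\ell+\mathrm i\pi)/n}$ in (ii) gives
$$
\liminf_{n\to\infty}\gamma(a,b)\ge\frac{\beta\ell}{\ell^2+\pi^2}>0,
$$
whereas the vector exponents $a\beta/n$ tend to zero.

### 3.3 The asymptotic property of the estimator

We call $\theta$ *regular* if $\rho(\mathcal A)<1$ and all its coordinates are below one. In the matrix case we also require that every $A_h\ne0$ and that every column of every $B_h$ has at least two positive entries. At a regular point, $\gamma_\nu=0$ exactly for the zero entries of the $A_h$.

Let $\mathcal C_M$ be the class of initial states and environments with
$$
E|X_1|\le M,\qquad\frac1T\sum_{t=1}^TE\big(\lambda_{ij,t}+\lambda_{ij,t}^{-1}\big)\le M\quad\text{for all }i,j .
$$
The dimensions and $M$ are fixed, while the parameter and the environment may change with $T$.

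**Theorem 3.** *Let $\theta^0$ be regular, with exponents $\gamma_\nu$. Let the data have parameter $\theta_T\to\theta^0$ and any environments in $\mathcal C_M$. Then $\hat\theta-\theta_T\to0$ in probability. If $0<\kappa<\gamma_\nu$ and $\kappa\le1/2$, then for every fixed $r$,*
$$
|\hat\theta_\nu-\theta_{T,\nu}|+\sup_{\theta'\in S_T(r)}|\theta'_\nu-\theta_{T,\nu}|=O_P(T^{-\kappa}). \tag{5}
$$

The procedure uses no knowledge of $M$ or of the exponents. The slow rates are caused by occasional large intensities, as the next result shows.

**Theorem 4.** *In the setting of Theorem 3, suppose also that all $\lambda_{ij,t}\le M$. Use the weights $\omega(x,z)=\{(|z|-d|x|)_+!\}^{1/2}$ in (3). Then (5) holds with $\kappa=1/2$ for every coordinate with $\gamma_\nu>0$.*

## 4 Optimality of the exponent

The exponents of Theorem 3 cannot be improved, even arbitrarily close to the model with i.i.d. Poisson innovations.

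**Theorem 5.** *Let $\theta^0$ be regular and let $\kappa>\min(\gamma_\nu,1/2)$. Obtain $\theta_T$ by adding $T^{-\kappa}$ to the coordinate $\theta^0_\nu$. Fix an initial state, a positive matrix $\Lambda^0$ and $\delta\in(0,1)$. There are an i.i.d. environment for $\theta^0$ and, for all large $T$, an environment for $\theta_T$, both satisfying*
$$
\Lambda_t\ge\Lambda^0,\qquad P(\Lambda_t\ne\Lambda^0\mid\mathcal F_{t-1})\le\delta,\qquad E\big(|\Lambda_t-\Lambda^0|\mid\mathcal F_{t-1}\big)\le\delta,
$$
*such that the total variation distance between the two laws of $(Y_1,\dots,Y_T)$ tends to zero.*

For any $M>2$, these environments lie in $\mathcal C_M$ if we take $X_1=0$, all entries of $\Lambda^0$ equal to one, and $\delta$ small. No estimator can then have error $o_P(T^{-\kappa})$ under both laws. Theorems 3 and 5 together show that **the local minimax exponent of $\theta_\nu$ over $\mathcal C_M$ is exactly $\min(\gamma_\nu,1/2)$.**

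One consequence concerns absent links. In the vector model, a zero coefficient cannot be estimated locally uniformly at any polynomial rate. At a regular point of the matrix model, a zero entry of $B_h$ is estimated at the same polynomial rate as the rest of its column.

## 5 Determining the order

A persistent environment can also create spurious lags. Compute (3) with $\bar p\ge p$ lags, and choose $r_T\to\infty$ with $r_T=o(T)$. Let $\hat p$ be the least $\tilde p$ for which $S_T(r_T)$ contains a point with $A_h=0$ for all $h>\tilde p$. Put $\hat p=\bar p$ if the set is empty.

**Theorem 6.** *Suppose that $\rho(\mathcal A)<1$, that all entries of the $A_h$ are below one, and that $B_p\otimes A_p\ne0$. For any environments in $\mathcal C_M$, $P(\hat p=p)\to1$.*

## 6 Conclusions

With binomial thinning and mixed Poisson innovations, contagion can be separated from a hidden environment. Under the conditions of Theorem 3, the cost of doing so is set by the zeros of the offspring generating function, and two-sided thinning can lower that cost.

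The results have limits. They give the exponent of the rate but not its subpolynomial factors. The constants depend on the dimensions and can be very large when counts are large, because the proof of Theorem 3 uses visits to states with a single count. We make no claim about the cost of computing (3). Finally, the alternative in Theorem 5 uses feedback from past counts to the environment. Whether strict exogeneity permits faster rates is open.

## Supplement: proofs

Constants $C$ and $c$ may change from line to line and do not depend on $T$.

### A. Identification

**Lemma 1.** *Let $P$ and $P'$ be finite products of polynomials of the form $f_{a,b}(u_{i\cdot})$. Let $\mu\ne0$ and $\mu'$ be finite measures. If $PL_\mu=P'L_{\mu'}$ on a nonempty open subset of $\mathbb H^d$, then $P=P'$.*

*Proof.* The identity extends to $\mathbb H^d$, and it forces $\mu'\neq0$. So both transforms are positive at the real points of $\mathbb H^d$.

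Fix all coordinates but one in $(-1,0)$. In the remaining coordinate, each factor is affine with positive intercept and nonnegative slope. Hence all zeros of $P$ and $P'$ in that coordinate are real and negative. The transforms do not vanish there, so $P$ and $P'$ have the same zeros with the same multiplicities. Thus $P/P'$ does not depend on that coordinate.

This holds for every coordinate, so $P/P'$ is constant on $(-1,0)^d$. Letting $u\to0$ shows that the constant is one. ∎

The coefficients of $w_j$ and $w_jw_{j'}$ in $f_{a,b}$ are $ab_j$ and $ab_jb_{j'}$. Therefore
$$
f_{a,b}\text{ determines }ab,\text{ and it determines }(a,b)\text{ if }a>0\text{ and }b\text{ has two positive entries.} \tag{6}
$$

*Proof of Theorem 1.* Condition (2) on $X_t=x$. Lemma 1 gives $P_\theta(\cdot\,;x)=P_{\theta'}(\cdot\,;x)$ for every attainable $x$. So $\sum_vx_v\log(F_v/F'_v)=0$ on $(-1,0)^d$, and the spanning condition gives $F_v=F'_v$ for all $v$. Setting all rows of $u$ but one to zero shows that the individual factors agree.

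By (6), the Kronecker products agree. Under the extra condition, (6) also identifies one positive entry of $A_h$. This fixes the scale of $A_h$ and $B_h$. ∎

### B. The zero set

Let $0<a<1$, and let $b$ have $J\ge1$ positive entries, say the first $J$. Put $s_j=1+b_jw_j$. The zero set of $f_{a,b}$ is
$$
Z=\Big\{w:\prod_{j\le J}s_j=-(1-a)/a\Big\}.
$$
It is a connected complex manifold, isomorphic to $(\mathbb C\setminus\{0\})^{J-1}\times\mathbb C^{n-J}$. On $Z$ we have $\partial f_{a,b}/\partial w_j\neq0$ for $j\le J$.

We shall use the following fact:
$$
\text{if }\kappa>\gamma(a,b),\text{ then }f_{a,b}\text{ has no zero in the closure of }\Omega_\kappa^n. \tag{7}
$$
Suppose that $w$ is such a zero, and take $\kappa'\in(\gamma(a,b),\kappa)$. The nonzero coordinates of $w$ lie in $\Omega_{\kappa'}$. Since $f_{a,b}(0)=1$, some $w_j$ with $j\le J$ is nonzero. Move the zero coordinates slightly to the left and solve again for $w_j$. This gives a zero in $\Omega_{\kappa'}^n$, a contradiction. For $a=0$, (7) is trivial.

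*Proof of Proposition 1.* The Grace–Walsh–Szegő theorem states that a symmetric multi-affine polynomial with a zero in the $J$-fold product of a disc also has a zero on the diagonal of that product (Rahman and Schmeisser, 2002). In case (ii), the diagonal zeros satisfy $-1/w_j=\beta/(1-s)$ with $s^J=-(1-a)/a$. This proves (ii).

For (i), the point with $w_j=-1/(ab_j)$ and all other coordinates zero is a zero of $f_{a,b}$. So (7) gives $\gamma(a,b)\ge ab_j$. The disc $\Omega_\kappa$ is stable under multiplication by numbers in $(0,1]$. Hence raising the positive entries of $b$ to $\beta=\max_jb_j$ cannot decrease $\gamma$. For $J\le2$, formula (ii) equals $a\beta$. ∎

**Lemma 2.** *Every connected component of $Z\cap\mathbb H^n$ contains a real point.*

*Proof.* Coordinates with $b_j=0$ can be moved to $-1$. The remaining constraints are that $\operatorname{Re}s_j<1$ and that the product of the $s_j$ is a fixed negative number. The case $J=1$ is trivial, so let $J\geq2$.

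We first reach a point at which some $\operatorname{Re}s_j\le0$. If there is no such $j$, the arguments $\vartheta_j$ of the $s_j$ lie in $(-\pi/2,\pi/2)$ and sum to an odd multiple of $\pi$. After conjugating and relabelling, we may assume $\vartheta_1\ge\vartheta_2>0$. For $0\le t\le\pi/2-\vartheta_1$, let $s_2(t)$ have argument $\vartheta_2-t$ and the same real part as $s_2$. Put $s_1(t)=s_1s_2/s_2(t)$. Then
$$
\operatorname{Re}s_1(t)=\frac{|s_1s_2|}{2\operatorname{Re}s_2}\big\{\cos(\vartheta_1+\vartheta_2)+\cos(\vartheta_1-\vartheta_2+2t)\big\},
$$
which decreases to zero. So the path satisfies the constraints.

Now let $\operatorname{Re}s_1\le0$. Multiply $s_2,\dots,s_J$ by $t$ and $s_1$ by $t^{1-J}$, and decrease $t$ from one until $|s_j|<1$ for all $j\ge2$. Rotate $s_3,\dots,s_J$ to the positive axis. Rotate $s_1$ to the negative axis within the closed left half-plane. Compensate throughout by rotating $s_2$, which stays in the unit disc. At the end all $s_j$ are real. ∎

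### C. Extrapolation and stability

In this section $\mu$ and $\mu'$ are measures on $[0,\infty)^n$ of mass at most one, and
$$
D=f_{a,b}L_\mu-f_{a',b'}L_{\mu'} .
$$
Let $\|D\|$ be the $\ell_2$ norm of the Taylor coefficients of $D$ in powers of the $1+w_j$.

**Lemma 3.** *Let $0<\kappa\le1/2$ and let $K\subset\Omega_\kappa^n$ be compact. Then $\sup_K|D|\le C\|D\|^{2\kappa}$, where $C$ depends only on $K$ and $\kappa$.*

*Proof.* On $\mathbb H$ we have $\max(1,|1+b_jw_j|)\le|1-w_j|$. Hence $|D(w)|\le2\prod_j|1-w_j|$. Put $\eta_j=-1/w_j$ and
$$
\Psi(\eta)=D(w)\prod_j\frac{\eta_j}{(1+\eta_j)^2}.
$$
Then $|\Psi|\le2$ when all $\operatorname{Re}\eta_j>0$.

Next, $1-|1+w_j|^2=(2\operatorname{Re}\eta_j-1)/|\eta_j|^2$. When all $\operatorname{Re}\eta_j>1/2$, the Cauchy–Schwarz inequality therefore gives
$$
|\Psi(\eta)|\le\|D\|\prod_j(2\operatorname{Re}\eta_j-1)^{-1/2}.
$$

On $K$ we have $\operatorname{Re}\eta_j\ge\kappa+\delta$ for some $\delta>0$. Apply the three-lines theorem to $\xi\mapsto\Psi(\eta+(\xi-\kappa)\mathbf 1)$ on $0\le\operatorname{Re}\xi\le1/2$. At $\xi=\kappa$ it gives $|\Psi(\eta)|\le2^{1-2\kappa}\{(2\delta)^{-n/2}\|D\|\}^{2\kappa}$. The factor relating $D$ to $\Psi$ is bounded on $K$. ∎

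**Lemma 4.** *Fix $(a^0,b^0)$, a number $c>0$, and a compact set $K\subset\mathbb H^n$ with nonempty interior. Consider measures with $L_\mu(-\mathbf 1)\ge c$. In the vector case, take $b^0=b=b'=1$.*

*(i) If along a sequence $(a,b)\to(a^0,b^0)$ and $\sup_K|D|\to0$, then the coefficients of $f_{a',b'}$ converge to those of $f_{a^0,b^0}$.*

*(ii) Let $0<a^0<1$, and in the matrix case let $b^0$ have at least two positive entries. Suppose that $f_{a^0,b^0}$ has a zero in the interior of $K$. Then there is $C$ such that, for all $(a,b)$ near $(a^0,b^0)$ and all $(a',b')$,*
$$
|(a',b')-(a,b)|\le C\sup_K|D| .
$$

*Proof.* (i) Along a subsequence of any subsequence, $(a',b')$ converges to some $(a^*,b^*)$, and $\mu,\mu'$ converge vaguely to some $\mu_0,\mu_0'$. The transforms then converge pointwise on $\mathbb H^n$. They are bounded by one, so the convergence is locally uniform. In particular $L_{\mu_0}(-\mathbf 1)\ge c$. In the limit, $f_{a^0,b^0}L_{\mu_0}=f_{a^*,b^*}L_{\mu_0'}$ on $K$. Lemma 1 with $m=1$ gives $f_{a^*,b^*}=f_{a^0,b^0}$, and then $L_{\mu'_0}=L_{\mu_0}$.

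(ii) Suppose not. Then there is a sequence with $(a,b)\to(a^0,b^0)$ and $\sup_K|D|=o(\Delta)$, where $\Delta=|(a',b')-(a,b)|>0$. By (i) and (6), $(a',b')\to(a^0,b^0)$. Pass to a subsequence as in (i) along which also $\{(a',b')-(a,b)\}/\Delta\to(\alpha,\beta)\ne0$. Let $\dot f$ be the derivative of $f_{a,b}$ at $(a^0,b^0)$ in the direction $(\alpha,\beta)$, and let $Z$ be the zero set of $f_{a^0,b^0}$.

Take $w\in Z$ in the interior of $K$. Solving for one coordinate gives zeros $\tilde w$ of $f_{a,b}$ with $\tilde w\to w$. At these points,
$$
-D(\tilde w)=\{f_{a',b'}(\tilde w)-f_{a,b}(\tilde w)\}L_{\mu'}(\tilde w).
$$
Dividing by $\Delta$ and passing to the limit gives $\dot f(w)L_{\mu_0}(w)=0$.

So $\dot fL_{\mu_0}$ vanishes on a nonempty open subset of the manifold $Z\cap\mathbb H^n$, and hence on a whole component. By Lemma 2 that component contains a real point, near which $L_{\mu_0}\neq0$. Thus $\dot f$ vanishes on a nonempty open subset of $Z$, and hence on all of $Z$.

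On $Z$ we have
$$
\dot f(w)=-\frac{\alpha}{a^0}-(1-a^0)\sum_j\frac{\beta_jw_j}{1+b^0_jw_j}.
$$
In the vector case $\beta=0$ by definition. In the matrix case, if $b_j^0=0$, then $w_j$ is free on $Z$, so $\beta_j=0$. If $b^0_j>0$, let $s_j\to0$ and another $s_{j'}\to\infty$ within $Z$, with the other coordinates fixed. Only the $j$th term can be unbounded, so again $\beta_j=0$. It follows that $\alpha=0$, a contradiction. ∎

### D. Upper bounds

*Proof of Theorem 2.* For $N_x>0$, let $\bar\pi_x=N_x^{-1}\sum_{t:X_t=x}\pi_t$. By (2),
$$
N_{x,z}-N_x(q_{\theta,x}*g_{\bar\pi_x})(z)=\sum_{t\le T}1\{X_t=x\}\big[1\{Y_t=z\}-P(Y_t=z\mid\mathcal F_{t-1})\big].
$$
The right side is a martingale sum with second moment at most $EN_{x,z}$. Let $R_T$ be the value of (3) at the true $\theta$ with $\bar\pi_x$ in place of each infimum. Then
$$
Q_T(\theta)\le R_T,\qquad ER_T\le\frac1T\sum_{t\le T}E\,\omega(X_t,Y_t). \tag{8}
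$$
For $\omega\equiv1$ we get $ER_T\le1$, and Markov's inequality finishes the proof. ∎

Let $e_v$ be the state with a single count, in position $v$.

**Lemma 5.** *Let $\theta_T\to\theta^0$, where $\rho(\mathcal A^0)<1$ and all entries of the $A_h^0$ are below one. Let the environments lie in $\mathcal C_M$. For each $\delta>0$ there is $c>0$ with $\liminf_TP(\min_vN_{e_v,0}\ge cT)\ge1-\delta$.*

*Proof.* Fix $\bar\rho\in(\rho(\mathcal A^0),1)$ and put $\xi=\sum_{k\ge0}(\mathcal A^{0\top}/\bar\rho)^k\mathbf 1$. Then
$$
\xi\ge\mathbf 1\quad\text{and}\quad\mathcal A^\top\xi<\bar\rho\,\xi\ \text{ entrywise} \tag{9}
$$
at $\theta^0$, and hence near it. So $E\langle\xi,X_{t+1}\rangle\le\bar\rho E\langle\xi,X_t\rangle+CE|\Lambda_t|$, and summing gives $\sum_{t\le T}E|X_t|\le CT$. Fix $\delta'>0$. By Markov's inequality there is $H$ such that, with probability at least $1-\delta'$, at least $T/2$ times have $|X_t|\le H$.

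We now prescribe one further step. Let $E_t\in\mathcal F_{t-1}$ be events on which $|X_t|\le H+1$, and let $c_0>0$. Let $z$ be the zero matrix or a matrix with a single count. Let $I$ be the set of matrices with all entries in $[1/H',H']$. Since $E\sum_t\pi_t(I^c)\le dMT/H'$, for large $H'$ we have $\sum_t\pi_t(I^c)\le c_0T/2$ with probability at least $1-\delta'$.

We have $Y_t=z$ whenever all left counting variables vanish and $\mathcal E_t=z$. So there is $c_1>0$ with $P(Y_t=z\mid\mathcal F_{t-1})\ge c_1\pi_t(I)$ on $E_t$. The martingale
$$
\sum_t1_{E_t}\big[1\{Y_t=z\}-P(Y_t=z\mid\mathcal F_{t-1})\big]
$$
has variance at most $T$. Hence, outside an event of probability $\delta'+o(1)$, if at least $c_0T$ of the $E_t$ occur, then at least $c_0c_1T/4$ of the events $E_t\cap\{Y_t=z\}$ occur.

Let $v=(h,k,l)$. Starting from $\{|X_t|\le H\}$, use this step repeatedly to prescribe $p$ zero matrices, then a single count in cell $(k,l)$, then $h$ zero matrices. The state never has more than $H+1$ counts, and the last transition goes from $e_v$ to $0$. There are finitely many steps and finitely many $v$, so it suffices to take $\delta'$ small. ∎

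*Proof of Theorem 3.* Write $\theta=\theta_T$. By (8) and Lemma 5, for large $r$ and small $c$ the event
$$
\{R_T\le r-1\}\cap\{\min_vN_{e_v,0}\ge cT\}
$$
has probability as close to one as we wish, for all large $T$. On this event $\hat\theta\in S_T(r)$. The sets $S_T(r)$ increase with $r$, so it suffices to treat an arbitrary $\theta'\in S_T(r)$ on this event.

Let $x=e_v$ with $v=(h,k,l)$. Choose $\pi'$ so that the term of (3) for $x$ and $\theta'$ is at most $4r$. The triangle inequality gives
$$
\sum_z\omega(x,z)\Big\{\frac{N_x}{T}\big(q_{\theta,x}*g_{\bar\pi_x}-q_{\theta',x}*g_{\pi'}\big)(z)\Big\}^2\le\frac{9r}{T}. \tag{10}
$$

Fix a row $i$ and keep only those $z$ that vanish outside it. In the generating function, this sets $u_{i'j}=-1$ for all $i'\ne i$. The result is a function $D$ as in Section C, with $(a,b)=(a^{(h)}_{ik},b^{(h)}_{\cdot l})$ and with $(a',b')$ taken from $\theta'$ in the same way. Here $\mu$ is the marginal on row $i$ of the measure
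$$
\frac{N_x}{T}\prod_{i'\ne i}\Big\{f_{a^{(h)}_{i'k},\,b}(-\mathbf 1)\,e^{-|\lambda_{i'\cdot}|}\Big\}\,\bar\pi_x(d\lambda),
$$
and $\mu'$ is defined likewise. Both have mass at most one. By (10) and the bound on $R_T$, for large $T$,
$$
\|D\|\le3\sqrt{r/T},\qquad L_\mu(-\mathbf 1)\ge\frac{N_x}{T}(q_{\theta,x}*g_{\bar\pi_x})(0)\ge c-\sqrt{r/T}\ge\frac c2 . \tag{11}
$$

Lemmas 3 and 4(i) show that every factor $f_{a',b'}$ converges to its value at $\theta^0$, uniformly over $\theta'\in S_T(r)$. Regularity and (6) then give consistency.

Now let $0<\kappa<\gamma_\nu$ and $\kappa\le1/2$. Choose the factor that attains the maximum in (4). At $\theta^0$ it has a zero in $\Omega_\kappa^n$. Let $K\subset\Omega^n_\kappa$ be a compact neighbourhood of this zero. Lemmas 4(ii) and 3 give
$$
|\theta'_\nu-\theta_\nu|\le C\sup_K|D|\le CT^{-\kappa}.\qquad∎
$$

*Proof of Theorem 4.* Each individual has at most $d$ offspring, so $(|Y_t|-d|X_t|)_+\le|\mathcal E_t|$. Also $P(|\mathcal E_t|=k)\le(dM)^k/k!$. By (8), $ER_T\le\sum_k(dM)^k/\sqrt{k!}<\infty$. Since $\omega\ge1$, we obtain (10) and (11) as before.

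For every $R>0$, the sum $\sum_zR^{2|z|}/\omega(e_v,z)$ is finite. By (10) and the Cauchy–Schwarz inequality, the Taylor series of $D$ converges everywhere and is $O(T^{-1/2})$ on compact sets. It agrees with $D$ on $\mathbb H^n$ by analytic continuation. Apply Lemma 4(ii), with $K$ a compact neighbourhood in $\mathbb H^n$ of a zero of the relevant factor. ∎

*Proof of Theorem 6.* Extend the true parameter by $A_h=0$ for $h>p$. This does not change $\rho(\mathcal A)$. By Theorem 2, $P(\hat p\le p)\to1$.

The derivation of (11) uses only (8) and Lemma 5, and it remains valid for $r=r_T=o(T)$. By Lemmas 3 and 4(i) and by (6), $B'_p\otimes A'_p$ converges in probability to $B_p\otimes A_p\ne0$, uniformly over $\theta'\in S_T(r_T)$. So $P(\hat p<p)\to0$. ∎

### E. Proof of Theorem 5

Put $\varepsilon=T^{-\kappa}$, and call a state $x$ *small* if $|x|\le\log^2T$. We call the process with parameter $\theta^0$ the null process, and the one with $\theta_T$ the alternative. Both will be Markov chains in the state. Under the null, the innovations will be i.i.d. with a fixed law that has an exponential moment.

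**Step 1: reduction to one transition.** We claim that it suffices to prove
$$
\sup_{x\text{ small}}\operatorname{Hel}^2(\text{null transition from }x,\ \text{alternative transition from }x)=o(1/T), \tag{12}
$$
where $\operatorname{Hel}$ is the Hellinger distance.

Under the null, $X_{t+1}$ is the innovation plus independent bounded contributions, one from each individual in $X_t$. An individual of type $v$ contributes a vector with mean $\mathcal A^0e_v$. By (9), for small $s>0$,
$$
Ee^{s\langle\xi,X_{t+1}\rangle}\le C\,Ee^{s\bar\rho\langle\xi,X_t\rangle}\le C\big(Ee^{s\langle\xi,X_t\rangle}\big)^{\bar\rho}.
$$
These moments are therefore bounded in $t$. So under the null, all of $X_1,\dots,X_T$ are small with probability tending to one.

Consider a third chain that uses the alternative transitions at small states and the null transitions elsewhere. By (12), its Hellinger affinity with the null is at least $(1-o(1/T))^T\to1$. Hence it too stays in small states with probability tending to one. On such paths its law agrees with the alternative. This proves the claim.

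**Step 2: the case $\gamma_\nu\ge1/2$.** Here $\kappa>1/2$, and we take $\Lambda_t=\Lambda^0$ for both processes. Given the state $x$, allocate all potentially needed counting variables in advance. At most $m|x|$ of them have success probability $\theta_\nu$. Change these probabilities one at a time.

If $\theta^0_\nu>0$, each change costs $O(\varepsilon)$ in Hellinger distance. If $\theta_\nu^0=0$, the coordinate is an entry of some $B_h$. The changed variable, if it is used at all, is then added to an independent Poisson($\lambda$) variable, where $\lambda$ is an entry of $\Lambda^0$. Since
$$
\chi^2\big(\mathrm{Poisson}(\lambda)*\mathrm{Bernoulli}(\varepsilon)\,\big\|\,\mathrm{Poisson}(\lambda)\big)=\varepsilon^2/\lambda,
$$
the cost is again $O(\varepsilon)$. So the left side of (12) is $O(\varepsilon^2\log^4T)=o(1/T)$.

From now on let $\gamma_\nu<1/2$, and fix $\kappa_0$ with $\gamma_\nu<\kappa_0<\min(\kappa,1/2)$.

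**Step 3: two discs.** By (4) and (7), the factors containing $\theta_\nu$ have no zero in the closure of $\Omega_{\kappa_0}^n$ at $\theta^0$. So there is a closed disc $\mathbb D$, containing the closure of $\Omega_{\kappa_0}$ in its interior, such that these factors are bounded away from zero on $\mathbb D^n$. This remains true at $\theta_T$ for large $T$.

All other factors cancel in the ratio
$$
\Phi_x(u)=P_{\theta^0}(u;x)/P_{\theta_T}(u;x),
$$
which is then a product of at most $m|x|$ terms of the form $1+O(\varepsilon)$. For small $x$,
$$
\sup_{\mathbb D^d}|\Phi_x-1|\le C\varepsilon\log^2T,\qquad\Phi_x(0)=1. \tag{13}
$$

For $\tau>0$, define $\sigma>0$, $t_1>0$ and $\zeta$ by
$$
\sigma^2=\tau+\tfrac34\tau^2,\qquad\tanh t_1=\frac{\tau}{2\sigma},\qquad\zeta(w)=\frac{\tau-w-\sigma}{\tau-w+\sigma}.
$$
The set $\mathbb D(t)=\{w:|\zeta(w)|\le e^{-2t}\}$ is the closed disc with diameter $[\tau-\sigma\coth t,\ \tau-\sigma\tanh t]$. In particular,
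$$
\mathbb D(t_1)=\{w:|1+w|\le1+\tau/2\}.
$$
As $\tau\to0$, the diameter of $\mathbb D(2\kappa_0t_1)$ tends to $[-1/\kappa_0,0]$. Fix $\tau$ so small that $\mathbb D(2\kappa_0t_1)\subset\mathbb D$. Put $\varrho_1=e^{-2t_1}$ and $\varrho_2=\varrho_1^{2\kappa_0}$, so that $\varrho_1<\varrho_2<1$.

**Step 4: the environments.** Let $\varphi(\lambda)=\tau^de^{-\tau|\lambda|}$ and $\eta=\frac\delta2\min(1,\tau/d)$. Under the null, let the $\Lambda_t-\Lambda^0$ be i.i.d. with law
$$
\pi^0=(1-\eta)\,\mathrm{Dirac}_0+\eta\varphi(\lambda)\,d\lambda .
$$
The transform $L_{\pi^0}$ is holomorphic when all $\operatorname{Re}u_{ij}<\tau$. For small $x$, expand in powers of the variables $\zeta_{ij}=\zeta(u_{ij})$:
$$
L_{\pi^0}(u)\{\Phi_x(u)-1\}\prod_{i,j}(\tau+\sigma-u_{ij})=\sum_{k\in\mathbb N_0^d}c_k\zeta^k .
$$
The $c_k$ are real. By (13) and Cauchy's estimates, $|c_k|\le C\varepsilon(\log^2T)\varrho_2^{-|k|}$.

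Let $J_T=\lceil\log T/\{2\log(1/\varrho_1)\}\rceil$, so that $\varrho_1^{J_T}\le T^{-1/2}$ and $\varrho_2^{-J_T}\le CT^{\kappa_0}$. With $\epsilon_T=T^{\kappa_0-\kappa}(\log T)^{d+2}\to0$, we obtain
$$
\sum_{|k|\le J_T}|c_k|\le C\epsilon_T,\qquad\sum_{|k|>J_T}|c_k|\varrho_1^{|k|}\le C\epsilon_TT^{-1/2}. \tag{14}
$$

Let $\mathcal L_j$ be the Laguerre polynomials and put $\ell_j(\lambda)=e^{-\sigma\lambda}\mathcal L_j(2\sigma\lambda)$. We use two standard facts (Szegő, 1975): $|\ell_j|\le1$ on $[0,\infty)$, and
$$
\int_0^\infty e^{(w-\tau)\lambda}\ell_j(\lambda)\,d\lambda=\frac{\zeta(w)^j}{\tau+\sigma-w}\qquad(\operatorname{Re}w<\tau).
$$
Define
$$
\psi_x(\lambda)=e^{-\tau|\lambda|}\sum_{|k|\le J_T}c_k\prod_{i,j}\ell_{k_{ij}}(\lambda_{ij}).
$$
By (14), $|\psi_x|\le C\epsilon_T\varphi$. Also by (14), the Laplace transform of $\psi_x$ equals $L_{\pi^0}(\Phi_x-1)+O(\epsilon_TT^{-1/2})$ uniformly on $\mathbb D(t_1)^d$. Taking $u=0$ shows that $m_x=\int\psi_x=O(\epsilon_TT^{-1/2})$.

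For large $T$, the measure
$$
\pi^x=\pi^0+(\psi_x-m_x\varphi)\,d\lambda
$$
is therefore a probability law. It has mass $1-\eta$ at zero, and elsewhere a density between $\eta\varphi/2$ and $2\eta\varphi$. Under the alternative, draw $\Lambda_t-\Lambda^0$ from $\pi^{X_t}$ if $X_t$ is small, and from $\pi^0$ otherwise. By the choice of $\eta$, both environments satisfy the conditions in the theorem.

**Step 5: comparison of the transitions.** By construction,
$$
L_{\pi^0}\Phi_x-L_{\pi^x}=O(\epsilon_TT^{-1/2})\quad\text{uniformly on }\mathbb D(t_1)^d .
$$
Let $\Delta_x(z)$ be the Taylor coefficients of this function in powers of the $1+u_{ij}$. Cauchy's estimates and the lower bound on the density of $\pi^x$ give
$$
|\Delta_x(z)|\le C\epsilon_TT^{-1/2}(1+\tau/2)^{-|z|},\qquad g_{\pi^x}(z)\ge\frac\eta2\,\tau^d(1+\tau)^{-|z|-d}.
$$

Let $\tilde q$ be the convolution of $q_{\theta_T,x}$ with the law of independent Poisson entries with means $\Lambda^0$. By (2), the alternative transition from $x$ is $\tilde q*g_{\pi^x}$, and the null transition is $\tilde q*(g_{\pi^x}+\Delta_x)$. The Cauchy–Schwarz inequality gives
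$$
(\tilde q*\Delta_x)^2\le(\tilde q*g_{\pi^x})\cdot\big(\tilde q*(\Delta_x^2/g_{\pi^x})\big).
$$
Consequently, uniformly over small $x$,
$$
\operatorname{Hel}^2\le\chi^2\le\sum_z\frac{\Delta_x(z)^2}{g_{\pi^x}(z)}\le\frac{C\epsilon_T^2}{T}\sum_z\Big\{\frac{1+\tau}{(1+\tau/2)^2}\Big\}^{|z|}=o(1/T).
$$
This is (12). ∎
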